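\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Support Vector Machines Admit a Probability Model\\ Only Above a Sharp Confidence Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The duals of support vector machines (SVMs) and of kernel ridge regression were recently written as minimisations of a common Kullback-Leibler (KL) divergence. We determine how much of a probabilistic interpretation this identity, or any replacement for it, can deliver. We ask only for a joint law of the labels under which each leave-one-out prediction is the conditionally more likely label. For kernel ridge regression, the minimised divergence supplies such a law. For the SVM without intercept and with kernel bounded by one, it supplies a law that reproduces every prediction with $|f(x)|>\tau(C)$, where $\tau(C)=C/4$ for $C\le 4/3$ and $\tau(C)=\sqrt{C^2+4C}-C-1$ otherwise. Our main result is the matching lower bound: for every $C$ and every level below $\tau(C)$, there are inputs on which no probability law succeeds. We also find the exact threshold for every convex loss that vanishes precisely beyond the margin, and for the SVM with intercept on inputs of unit diameter when $C\ge16/5$. Inside the margin, an SVM with large $C$ can execute an arbitrary learning rule, and every probability law can be forced to miss almost half of a set of its predictions.
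\end{abstract}

\section{Introduction}\label{introduction}

A support vector classifier takes a sample $S$ of feature vectors $x_j$ in a Hilbert space $H$ with labels $y_j\in\{-1,1\}$, and returns a decision function $f(x)=\langle w,x\rangle+b$ that minimises
\begin{equation}\label{primal}
L_S(w,b):=\frac12\|w\|^2+C\sum_{(x_j,y_j)\in S}\ell\big(y_j(\langle w,x_j\rangle+b)\big).
\end{equation}
Here $C>0$, and the usual choice of $\ell$ is the hinge loss $\ell(z)=(1-z)_+$. The intercept $b$ is either optimised or fixed at zero. The predicted label of $x$ is the sign of $f(x)$, and $|f(x)|$ measures the confidence of the prediction.

Several authors have given the \emph{training problem} (\ref{primal}) a probabilistic meaning. It has been read as maximum a posteriori estimation \cite{Sollich,Polson}, as maximum likelihood estimation \cite{Franc} and as maximum entropy discrimination \cite{MED}. Most recently, Silajev \cite{Silajev} identified its dual with a constrained minimisation of the KL divergence between two Gaussian measures. The same divergence yields kernel ridge regression (KRR), and he proposes this as a basis for placing both algorithms within probability theory. On the negative side, the hinge loss is not the negative logarithm of a normalised likelihood for a binary label (\cite{Sollich}, \cite[Section 4.1]{Chang}), and its population minimiser does not determine the class probabilities \cite{Bartlett}.

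These results leave open whether the \emph{predictions} of an SVM are those of a probability model. For KRR they are, because one Gaussian law, conditioned on the training labels, gives the predictions for all training sets at once. The interpretations above instead fit a parameter to each training set. The negative results concern the loss and the numerical value of $f$, so they do not exclude a quite different model that always favours the same label as the SVM.

We answer this question quantitatively. The divergence of \cite{Silajev} defines a joint law of the labels, and we show that this law reproduces every SVM prediction whose confidence exceeds an explicit threshold. We then prove that no law, Gaussian or otherwise, achieves a lower threshold on all inputs. The upper bound is a strong convexity argument in the spirit of \cite{Bousquet}. The lower bound is the main contribution, and it rests on a long cycle of predictions that contradict one another. The closest results we know concern probabilistic nearest neighbour classifiers, whose prescribed conditional probabilities need not come from a joint law \cite{Cucala}. We prescribe only which label is more likely, so there are many more laws to exclude. To our knowledge, neither the impossibility for SVMs nor the threshold was previously known.

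Section \ref{preliminaries} defines the machines, the label models and the threshold. Section \ref{theory} opens with a six point example, states the sharp bounds and develops the two lemmas behind them. It then treats Bayesian prediction and the behaviour of the machine inside the margin. Section \ref{conclusion} collects the thresholds in Table \ref{summary}, and Section \ref{appendix} contains the proofs of the theorems.

\section{Preliminaries}\label{preliminaries}

\subsection{Machines and Losses}

We identify inputs with their feature vectors and take $H$ to be infinite dimensional, so every Gram matrix $K_{ij}=\langle x_i,x_j\rangle$ can occur. Samples are finite lists, and $S\cup T$ denotes concatenation. A \emph{support vector loss} is a convex function $\ell:\mathbb{R}\to[0,\infty)$ with $\ell(z)=0$ if and only if $z\ge1$. Such a function is strictly decreasing on $(-\infty,1]$. The hinge loss and its square are examples.

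The machine \emph{without intercept} minimises $L_S(w,0)$ for a support vector loss. The machine \emph{with intercept} minimises $L_S(w,b)$ for the hinge loss. In both cases the minimum is attained and the optimal $w$ is unique, although the optimal $b$ need not be. We write $V(S)$ for the minimum value.

Dividing the inputs by $\lambda>0$ and multiplying $C$ by $\lambda^2$ changes no decision value. We therefore fix the scale. Inputs are \emph{admissible} for the machine without intercept if $\|x_i\|\le1$ for all $i$. The machine with intercept is invariant under translations, and inputs are admissible for it if $\|x_i-x_j\|\le1$ for all $i,j$. For radius or diameter $R$, our thresholds apply with $CR^2$ in place of $C$.

\subsection{Label Models}\label{label-models}

Fix inputs $x_1,\dots,x_n$. A \emph{label model} is any probability mass function $P$ on $\{-1,1\}^n$. It may depend on the inputs, on $C$ and on $\ell$ in any way.

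A \emph{query} consists of an index $i$ and labels $y_{-i}$ for all the other inputs. Train the machine on those $n-1$ examples. It \emph{predicts $\sigma\in\{-1,1\}$ with confidence $c$} if $c:=\inf\sigma f(x_i)$ is positive, where the infimum is over the optimal decision functions. The model $P$ \emph{reproduces} this prediction if
\begin{equation}\label{reproduce}
P(Y_i=\sigma,\ Y_{-i}=y_{-i})>P(Y_i=-\sigma,\ Y_{-i}=y_{-i}).
\end{equation}
Equivalently, the conditional probability of $\sigma$ is defined and exceeds $1/2$. The \emph{threshold} $t^*$ of a machine is the infimum of the levels $t\ge0$ with the following property: every finite admissible family of inputs has a label model that reproduces all predictions of confidence greater than $t$.

Bayesian classifiers are a special case. A prior $\pi$ and a likelihood $p_\vartheta$ for independent observations give the label model $P(y)\propto\int\prod_jp_\vartheta(x_j,y_j)\,d\pi(\vartheta)$, whose conditionals are the posterior predictive probabilities. A lower bound on $t^*$ therefore applies to every prior and every likelihood.

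Each prediction orients an edge of the cube $\{-1,1\}^n$, and (\ref{reproduce}) says that $P$ increases along that edge. No model can reproduce a directed cycle. This is the familiar obstruction to an ordinal potential in a game \cite{Monderer}.

\subsection{The Divergence Model}\label{divergence-model}

Let $S_y$ be the sample with inputs $x_1,\dots,x_n$ and labels $y$. When $K$ is invertible, the identity of \cite{Silajev} reads
\begin{equation}\label{identity}
D_y(\alpha):=D[N(y,K)\,\|\,N(K\alpha,K)]=\frac12\alpha^\top K\alpha-\alpha^\top y+\frac12y^\top K^{-1}y.
\end{equation}
For the hinge loss, strong duality gives $V(S_y)=D_y(0)-\min_\alpha D_y(\alpha)$. The minimum is over $0\le y_j\alpha_j\le C$, with the further constraint $\sum_j\alpha_j=0$ if there is an intercept. Thus $V(S_y)$ is the amount of divergence removed by training. For any loss and any $K$, we call
\begin{equation}
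P_V(y)\propto\exp(-V(S_y))
\end{equation}
the \emph{divergence model}. It answers a query by training once with each candidate label, as transductive methods do \cite{Gammerman}.

For KRR with ridge $\varepsilon$, one adds $\frac\varepsilon2\|\alpha\|^2$ to (\ref{identity}) and drops the constraints. Then $V(S_y)=\frac12y^\top\Lambda y$ with $\Lambda=(K+\varepsilon I)^{-1}$. The leave-one-out prediction is $\hat y_i=-\sum_{j\ne i}\Lambda_{ij}y_j/\Lambda_{ii}$ \cite[Section 5.4.2]{Rasmussen}, and the conditional log-odds of $Y_i$ under $P_V$ equal $2\Lambda_{ii}\hat y_i$. The divergence model therefore reproduces every prediction of KRR, whose threshold is zero.

\section{Theory}\label{theory}

\subsection{A Six Point Example}

Use the hinge loss without intercept and any $C\ge3$. Let $x_1=(1,0,0)$ and $x_2=(0,1,0)$, and give the label $+1$ to four further inputs:
\begin{equation}
(-4,1,3),\qquad(-1,-4,3),\qquad(4,-1,3),\qquad(1,4,3).
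\end{equation}
Trained on these four examples and $(x_1,+1)$, the machine returns
\[
w=(1,\tfrac12,\tfrac32)=3x_1+\tfrac12(-4,1,3).
\]
Indeed, the two inputs in this expansion have margin $1$ and coefficients in $[0,C]$, while the other margins are $3/2$, $8$ and $15/2$. So $f(x_2)=1/2$.

The four fixed inputs are permuted by quarter turns about the third axis. Applying these rotations shows that the machine always predicts $y_2=y_1$ when it is shown $y_1$, and always predicts $y_1=-y_2$ when it is shown $y_2$. With the four fixed labels suppressed, a model that reproduced these predictions would satisfy
\begin{equation}
P(+,+)>P(+,-)>P(-,-)>P(-,+)>P(+,+),
\end{equation}
which is impossible. We now find how confident the predictions in such a cycle can be.

\subsection{The Sharp Threshold}

For a support vector loss and $t\ge0$, define
\begin{equation}\label{envelope}
\psi(t):=\min_{u\in\mathbb{R}}\Big\{C\ell(u)+\frac12(u+t)^2\Big\}=\min_{z\in\mathbb{R}}\Big\{C\ell(z-t)+\frac12z^2\Big\}.
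\end{equation}
This function is continuous, positive and non-decreasing. We have $\psi(0)<C\ell(0)$, because $\ell(z)\le(1-z)\ell(0)$ on $[0,1]$. Since $\ell$ decreases strictly to zero on $[0,1]$, there is a unique $\tau_\ell(C)\in(0,1)$ such that
\begin{equation}\label{root}
C\ell(t)>\psi(t)\ \text{ for }0\le t<\tau_\ell(C),\qquad C\ell(t)<\psi(t)\ \text{ for }t>\tau_\ell(C).
\end{equation}
For the hinge loss we drop the subscript. In that case
\begin{equation}\label{hinge}
\psi(t)=\max_{0\le s\le C}\Big\{s(1+t)-\frac{s^2}2\Big\},\qquad
\tau(C)=\begin{cases}C/4&\text{if }C\le4/3,\\ \sqrt{C^2+4C}-C-1&\text{if }C\ge4/3.\end{cases}
\end{equation}
The second branch is the positive root of $(1+t)^2=2C(1-t)$. We always have $\tau(C)\le C/4$, and $\tau(C)=1-2/C+O(C^{-2})$ for large $C$. For the squared hinge loss, $\psi(t)=C(1+t)^2/(1+2C)$, which gives the value in Table \ref{summary}.

\begin{theorem}[Threshold Without Intercept]\label{thm:main}
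For every support vector loss and every $C>0$, the machine without intercept has $t^*=\tau_\ell(C)$. More precisely:
\begin{enumerate}
\item On all admissible inputs, $P_V$ reproduces every prediction of confidence greater than $\tau_\ell(C)$.
\item For every $0\le t_0<\tau_\ell(C)$, there are admissible inputs on which no label model reproduces every prediction of confidence greater than $t_0$.
\end{enumerate}
\end{theorem}

With an intercept, $L_S$ is no longer strongly convex. The upper bound survives because the slopes of $L_S$ in $b$ are integer multiples of $C$. The lower bound uses a regular simplex in place of an orthonormal system.

\begin{theorem}[Threshold With Intercept]\label{thm:intercept}
For the machine with intercept, every $C>0$ and all admissible inputs, $P_V$ reproduces every prediction of confidence greater than $\tau(C)$. Moreover,
\begin{equation}
t^*=\tau(C)\ \text{ if }C\ge\frac{16}5,\qquad \frac{3C}{16}\le t^*\le\tau(C)\le\frac C4\ \text{ if }C\le\frac{16}5.
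\end{equation}
\end{theorem}

\subsection{Construction of Cycles}

Our constructions vary the labels of a few inputs and keep those of a \emph{background sample} $S_0$ fixed. The first lemma says when one background sample can steer the machine to prescribed solutions on several training sets. Condition (\ref{interpolation}) is the strict form of the classical condition for a convex function to have values $B_k$ and subgradients $g_k$ at the points $w_k$ (see \cite{Taylor}). The lemma imitates such a function using only labelled examples of small norm, with $C$ unchanged.

\begin{lemma}[Background Samples]\label{lem:background}
Let $X$ be a finite subset of the unit ball of a finite dimensional subspace $U\subset H$, and let $T_1,\dots,T_N$ be samples with inputs in $X$. Let $w_k,g_k\in U$ be such that $-g_k$ is a subgradient of $L_{T_k}(\cdot,0)$ at $w_k$. Suppose that there are real numbers $B_k$ with
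\begin{equation}\label{interpolation}
B_{k'}-B_k-\langle g_k,w_{k'}-w_k\rangle>0\qquad\text{for all }k\ne k'.
\end{equation}
Then for every $\eta>0$ the following hold.
\begin{enumerate}
\item There is a sample $S_0$, with inputs of norm at most $\eta$, such that for each $k$ the machine without intercept trained on $S_0\cup T_k$ satisfies $|f(x)-\langle w_k,x\rangle|\le\eta$ on $X$. For the hinge loss, $f(x)=\langle w_k,x\rangle$ on $X$.
\item Suppose that $\ell$ is the hinge loss and that some $v\in U$ has $\langle v,x\rangle=1$ on $X$. Then there is such a sample for the machine with intercept. Its optimal decision function is unique and equals $\langle w_k,x\rangle$ on $X$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:background}]
Take a unit vector $e$ orthogonal to $U$ and a large number $R$. Define
\begin{equation}\label{lift}
\rho_k:=\sqrt{R^2+2B_k},\quad c_k:=\rho_k^2-\langle g_k,w_k\rangle,\quad \xi_k:=\frac{\rho_ke-g_k}{c_k},\quad W_k:=w_k+\rho_ke.
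\end{equation}
Then
\[
c_k(\langle W_{k'},\xi_k\rangle-1)=\rho_k(\rho_{k'}-\rho_k)-\langle g_k,w_{k'}-w_k\rangle.
\]
This vanishes for $k'=k$, and it tends to the left side of (\ref{interpolation}) as $R\to\infty$. Also $c_k\to\infty$ and $\|\xi_k\|\to0$. Fix $R$ so that $c_k>0$, $\|\xi_k\|\le\eta/2$ and $\langle W_{k'},\xi_k\rangle\ge1$ for all $k,k'$.

\emph{Part 1.} Let $S_0$ consist of $M$ copies of each $(\xi_k,+1)$. Its loss vanishes at every $W_k$. The vector $c_k\xi_k$ is a subgradient of $L_{T_k}(\cdot,0)$ at $W_k$, so strong convexity gives
\begin{equation}
L_{S_0\cup T_k}(W,0)-L_{S_0\cup T_k}(W_k,0)\ge\frac12\|W-W_k\|^2+c_k(z-1)+MC\ell(z),\qquad z:=\langle W,\xi_k\rangle.
\end{equation}
The minimiser therefore satisfies $\frac12\|W-W_k\|^2\le\sup_z\{c_k(1-z)-MC\ell(z)\}$. For the hinge loss, the supremum is zero once $MC\ge c_k$. In general, for any $\delta>0$, convexity gives $\ell(z)\ge(1-z)\ell(1-\delta)/\delta$ when $z\le1-\delta$. The supremum is then at most $c_k\delta$ for large $M$. Since $\langle W_k,x\rangle=\langle w_k,x\rangle$ on $X$, Part 1 follows.

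\emph{Part 2.} Write $g_k=\sum_j\alpha_jx_j-w_k$, where the sum runs over $T_k$ and $-\alpha_j$ is a subgradient of $z\mapsto C\ell(y_jz)$ at $\langle w_k,x_j\rangle$. Put $A_k:=\sum_j\alpha_j$. Replacing $(w_k,g_k,B_k)$ by $(w_k-v,\ g_k+v,\ B_k+\langle v,w_k\rangle)$ preserves (\ref{interpolation}). Form (\ref{lift}) from these new triples. The pair $(W_k,1)$ then has the required decision values on $X$, and $c_k\xi_k=W_k-\sum_j\alpha_jx_j$. With $z=\langle W,\xi_k\rangle$, we obtain
\begin{equation}
L_{T_k}(W,b)-L_{T_k}(W_k,1)\ge\frac12\|W-W_k\|^2+c_k(z-1)-A_k(b-1).
\end{equation}
Let $S_0$ consist of $M$ copies of each $(-2\xi_k,-1)$, together with $M$ copies of $(0,-1)$ and $2M$ copies of $(0,+1)$. Its contribution to the objective at $(W_k,1)$ is $2MC$. If $MC\ge c_k/2$, its contribution at $(W,b)$ is at least
\[
\frac{c_k}2(1+b-2z)+MC(2+|b-1|).
\]
Adding the two bounds gives
\begin{equation}
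L_{S_0\cup T_k}(W,b)-L_{S_0\cup T_k}(W_k,1)\ge\frac12\|W-W_k\|^2+\Big(\frac{c_k}2-A_k\Big)(b-1)+MC|b-1|.
\end{equation}
For large $M$ and every $k$, the right side is positive unless $(W,b)=(W_k,1)$.
\end{proof}

We will take the $w_k$ to be the orbit of one vector under a signed cyclic shift, with all $B_k=0$. Symmetric cycles have been combined with convex interpolation before, in the analysis of the heavy ball method \cite{Goujaud}. In our cycle, the margin of each input jumps once when its label is removed, and otherwise drifts in $m-1$ small steps. The drift costs nothing in squared norm as $m\to\infty$, which is what makes the bound sharp. The second lemma verifies (\ref{interpolation}) for this profile.

\begin{lemma}[Cyclic Shifts]\label{lem:shift}
Let $0<p<q$, $s:=p+q$ and $\kappa>0$. Let $\chi:[p,q]\to\mathbb{R}$ be non-increasing, put $J:=\int_p^q\chi$, and suppose that
\begin{equation}\label{shift-condition}
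0\le\delta<\min\{J,\ s\chi(q)-J\}-\frac{\kappa s^2}2.
\end{equation}
For $m\ge3$, let $h:=(q-p)/(m-1)$ and $p_j:=p+jh$ for $0\le j<m$, extended to $\mathbb{Z}$ by $p_{j+m}=-p_j$. Define
\begin{equation}
\gamma_0:=-\kappa p,\qquad\gamma_j:=\chi(p_j)-\kappa p_j\quad(1\le j<m),\qquad\Gamma(r):=\sum_{j=0}^{m-1}\gamma_jp_{j+r}.
\end{equation}
If $m$ is large enough, then $\Gamma(r)<\Gamma(0)-\delta$ for every integer $r$ not divisible by $2m$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:shift}]
The difference $p_{i+1}-p_i$ equals $h$ for $0\le i\le m-2$, equals $-s$ for $i=m-1$, and equals $-h$ for $m\le i\le2m-2$. The Riemann sums of $\chi(z)-\kappa z$ on $[p,q]$ tend to $J-\kappa s(q-p)/2$. As $m\to\infty$, it follows that
\begin{align}
\Gamma(1)-\Gamma(0)&=h\sum_{j=0}^{m-2}\gamma_j-s\gamma_{m-1}\longrightarrow J-s\chi(q)+\frac{\kappa s^2}2,\\
\Gamma(-1)-\Gamma(0)&=-s\gamma_0-h\sum_{j=1}^{m-1}\gamma_j\longrightarrow-J+\frac{\kappa s^2}2.
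\end{align}
Both differences are below $-\delta$ for large $m$.

Adding the two inequalities in (\ref{shift-condition}) gives $\chi(q)>\kappa s$. Hence $\gamma_1\ge\dots\ge\gamma_{m-1}>0$, and for $0\le r\le m-2$ we have
\begin{equation}
\Gamma(r+1)-\Gamma(r)=h\sum_{j<m-1-r}\gamma_j-s\gamma_{m-1-r}-h\sum_{j>m-1-r}\gamma_j\le\Gamma(1)-\Gamma(0)<0.
\end{equation}
Since $\Gamma(r+m)=-\Gamma(r)$, we also have $\Gamma(m)-\Gamma(m-1)=\Gamma(-1)-\Gamma(0)<0$. Thus $\Gamma$ decreases on $\{0,\dots,m\}$ and increases on $\{m,\dots,2m\}$. Away from the multiples of $2m$, its maximum is $\Gamma(1)$ or $\Gamma(-1)$.
\end{proof}

\subsection{Invertible Gram Matrices}

Lemma~\ref{lem:background} repeats inputs, but the lower bounds do not depend on this degeneracy. Under a small perturbation of the inputs, the optimal $w$ stays bounded. So does every optimal $b$, because the background sample of Part 2 contains both labels. By continuity of (\ref{primal}), limits of perturbed minimisers are unperturbed minimisers. Any finite set of predictions of confidence greater than $t_0$ therefore persists under small perturbations.

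In particular, we may shrink the inputs slightly and make them linearly independent. The identity (\ref{identity}) then holds, with finite divergences, for every training set in our cycles.

The lower bounds of Theorem~\ref{thm:intercept} also hold for Gaussian kernels. The machine with intercept depends only on the distances between feature vectors. For the kernel $\omega^2\exp(-\|x-x'\|^2/2\omega^2)$, these distances are at most $\|x-x'\|$ and tend to it as $\omega\to\infty$. This is the wide bandwidth limit of \cite{Keerthi}, and the same perturbation argument applies.

\subsection{Bayesian Prediction}

The divergence model is defined separately for each family of inputs. One may ask for more, namely a single prior and likelihood that serve all samples of all sizes. For the hinge loss without intercept, this stronger demand does not raise the threshold.

We use a low temperature version of Sollich's model with a null outcome \cite{Sollich}. Fix $\nu>0$ and draw $w\sim N(0,I/\nu)$ in $\mathbb{R}^d$. Given $w$, generate independent observations as follows. Draw $x$ uniformly from the unit ball and $y$ uniformly from $\{-1,1\}$. Report $(x,y)$ with probability $\exp(-\nu C\ell(y\langle w,x\rangle))$, and report a null symbol otherwise.

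\begin{theorem}[A Single Bayesian Model]\label{thm:bayes}
Let $\ell$ be the hinge loss, let $t>\tau(C)$ and let $\nu>4C^2d/(\psi(t)-C\ell(t))^2$. Let $S$ be any labelled sample in the unit ball of $\mathbb{R}^d$, and let $f$ be the machine without intercept trained on $S$. If $\|x\|\le1$ and $|f(x)|\ge t$, then the posterior predictive probability of the label $\operatorname{sign}f(x)$ at $x$, given the observations $S$, exceeds $1/2$.
\end{theorem}

By Theorem~\ref{thm:main} and Section \ref{label-models}, no Bayesian model has this property at a level $0<t<\tau(C)$ once $d$ is large enough.

\subsection{Inside the Margin}

As $C$ grows, the threshold approaches the margin $|f(x)|=1$. We now show that the predictions inside the margin obey no constraint at all.

Encode a partial labelling of $m$ inputs by $a\in\{-1,0,1\}^m$, where $a_i=0$ means that the $i$th input is unlabelled. For $0<\theta<1$, a \emph{learning rule of amplitude $\theta$} is any map $F:\{-1,0,1\}^m\to\mathbb{R}^m$ with $F_i(a)=a_i$ when $a_i\ne0$ and $|F_i(a)|\le\theta$ when $a_i=0$.

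\begin{theorem}[Emulation of Learning Rules]\label{thm:emulation}
Let $F$ be a learning rule of amplitude $\theta$, let $x_1,\dots,x_m$ be orthonormal, and let $0<\lambda\le1$ satisfy $\lambda<C(1-\theta)/(4m)$. For the hinge loss, with or without intercept, there is a sample $S_0$ such that for every $a\in\{-1,0,1\}^m$ the machine trained on $S_0\cup\{(x_i,a_i):a_i\ne0\}$ satisfies
\begin{equation}
f(x_i)=\lambda F_i(a)\qquad\text{for all }i.
\end{equation}
In particular, if $C>4m/(1-\theta)$, the machine can be made to execute $F$ exactly.
\end{theorem}

The background sample acts as a program, much as the network and its initialisation do in the emulation theorems for stochastic gradient descent \cite{Abbe}. Our program has size at least exponential in $m$. Applying the theorem to a random rule, by the counting method that Erd\H{o}s and Moon used for tournaments \cite{Erdos}, shows that a label model can be wrong on far more than one edge of a long cycle.

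\begin{theorem}[Agreement at Chance Level]\label{thm:chance}
Use the hinge loss, with or without intercept. For every $C>0$ and $m\ge2$, there are inputs and $m2^{m-1}$ distinct queries, each with a prediction, such that every label model reproduces less than a fraction
\begin{equation}
\frac12+\sqrt{\frac{\ln(m+1)}m}
\end{equation}
of these predictions. If $0<\theta<1$ and $C>4m/(1-\theta)$, all of them can be given confidence $\theta$.
\end{theorem}

The constant $1/2$ cannot be lowered. Order the labellings in any way, and take one model that increases along the order and one that decreases. Every prediction is reproduced by one of the two.

\section{Conclusion}\label{conclusion}

The divergence that SVMs share with KRR does define a probability model of the labels. For KRR this model accounts for every prediction. For an SVM it accounts for the predictions above a positive threshold, and in the worst case over inputs no other model has a smaller threshold, except possibly in the last row of Table \ref{summary}. The unification of \cite{Silajev} therefore extends from objectives to predictions as far as the thresholds in the table, and no further.

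Our lower bounds use designed inputs and background labels, and they do not say how often cycles occur in random data. The exact threshold with intercept for $C<16/5$ also remains open, although Theorem~\ref{thm:intercept} determines it within a factor of $4/3$.

\begin{table}[htbp]
\centering
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Algorithm}&\textbf{Range}&\textbf{Threshold $t^*$}\\
\hline
Kernel ridge regression&$\varepsilon>0$&$0$\\
\hline
Hinge loss, no intercept&$C\le4/3$&$C/4$\\
\hline
Hinge loss, no intercept&$C\ge4/3$&$\sqrt{C^2+4C}-C-1$\\
\hline
Squared hinge loss, no intercept&$C>0$&$(\sqrt{1+2C}-1)/(\sqrt{1+2C}+1)$\\
\hline
Hinge loss, with intercept&$C\ge16/5$&$\sqrt{C^2+4C}-C-1$\\
\hline
Hinge loss, with intercept&$C<16/5$&between $3C/16$ and $\tau(C)$\\
\hline
\end{tabular}
\caption{The confidence above which the predictions of each algorithm always agree with some probability model. Inputs have norm at most one without intercept, and diameter at most one with intercept.}
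\label{summary}
\end{table}

\section{Appendix}\label{appendix}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Part 1.} Let $S$ be the training sample of a query, $x$ its input and $w$ the minimiser. Write $S_\pm:=S\cup\{(x,\pm1)\}$. By symmetry, assume that $t:=\langle w,x\rangle>\tau_\ell(C)$. Evaluating at $w$ gives $V(S_+)\le V(S)+C\ell(t)$.

For any $w'$, put $u:=-\langle w',x\rangle$. Then $|u+t|\le\|w'-w\|$, so strong convexity gives
\begin{equation}
L_{S_-}(w',0)\ge V(S)+\frac12(u+t)^2+C\ell(u)\ge V(S)+\psi(t).
\end{equation}
By (\ref{root}), $V(S_-)>V(S_+)$. This is (\ref{reproduce}) for $P_V$.

\emph{Part 2: the parameters.} Fix $t\in(t_0,\tau_\ell(C))$. Let $\chi:=-C\ell'_-$, where $\ell'_-$ is the left derivative, and let $\varphi(u):=C\ell(u)+\frac12(u+t)^2$. By (\ref{root}),
\[
\min\varphi<C\ell(t)<\varphi(t).
\]
Since $\varphi(u)\ge C\ell(t)$ for $u\le t$, the minimiser $u_1$ of $\varphi$ exceeds $t$. So there is $u_0\in(t,u_1)$ with $\varphi(u_0)=C\ell(t)$.

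For $u\in(u_0,u_1)$, put $s:=t+u$ and $J:=\int_t^u\chi=C\ell(t)-C\ell(u)$. Then
\begin{equation}
J-\frac{s^2}2=\varphi(u_0)-\varphi(u)>0,\qquad s\chi(u)-J-\frac{s^2}2=-s\varphi'_-(u)-\Big(J-\frac{s^2}2\Big).
\end{equation}
As $u\downarrow u_0$, the first quantity tends to zero, while $-\varphi'_-(u)\ge(\varphi(u)-\varphi(u_1))/(u_1-u)$ stays above a positive constant. Both quantities are therefore positive for some $u$. Apply Lemma~\ref{lem:shift} with $p=t$, $q=u$, $\kappa=1$, $\delta=0$ and a large odd $m$.

\emph{Part 2: the cycle.} Let $x_i:=e_i$ for $0\le i<m$ be orthonormal, with indices read modulo $m$. Put $\tilde e_k:=(-1)^ke_k$, so that $\tilde e_{k+m}=-\tilde e_k$. For $k$ modulo $2m$, define
\begin{equation}\label{cycle}
T_k:=\{(x_{k-j},(-1)^{k-j}):1\le j<m\},\qquad w_k:=\sum_{j=0}^{m-1}p_j\tilde e_{k-j},\qquad g_k:=\sum_{j=0}^{m-1}\gamma_j\tilde e_{k-j}.
\end{equation}
We have $\langle w_k,\tilde e_{k-j}\rangle=p_j$ for every integer $j$. The $j$th example of $T_k$ thus has margin $p_j$ at $w_k$. Hence $-g_k=w_k-\sum_{j=1}^{m-1}\chi(p_j)\tilde e_{k-j}$ is a subgradient of $L_{T_k}(\cdot,0)$ at $w_k$. Also $\langle g_k,w_{k+r}\rangle=\Gamma(r)$, so (\ref{interpolation}) holds with all $B_k=0$.

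Take $S_0$ from Lemma~\ref{lem:background} with $\eta<t-t_0$. The inputs of $S_0$ together with $x_0,\dots,x_{m-1}$ are admissible, and $S_0\cup T_k$ labels all of them except $x_k$. On this query the machine predicts $(-1)^k$ with confidence at least $p_0-\eta>t_0$.

Let $y^k$ be the labelling given by $S_0\cup T_k\cup\{(x_k,(-1)^k)\}$. Since $m$ is odd, $y^{k-1}$ differs from $y^k$ exactly at $x_k$. A model that reproduced these $2m$ predictions would satisfy
\[
P(y^0)<P(y^1)<\dots<P(y^{2m})=P(y^0),
\]
which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intercept}]
\emph{Upper bound.} Use the notation $S$, $x$, $S_\pm$ of the previous proof, and assume that the machine predicts $+1$ with confidence $t>\tau(C)$. The optimal intercepts then form a closed interval that is bounded below. Let $(w,b)$ be the minimiser with the least intercept and $f$ its decision function, so that $f(x)=t$. As before, $V(S_+)\le V(S)+C\ell(t)$.

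Let $[\alpha_j^-,\alpha_j^+]$ be the negative of the subdifferential of $z\mapsto C\ell(y_jz)$ at $f(x_j)$. Its endpoints lie in $\{-C,0,C\}$. Optimality gives $\alpha_j\in[\alpha_j^-,\alpha_j^+]$ with $w=\sum_j\alpha_jx_j$ and $\sum_j\alpha_j=0$.

Lowering $b$ by a small $\epsilon>0$ changes $L_S$ by exactly $\epsilon\sum_j\alpha_j^+$. This change is positive by the choice of $b$. As $\sum_j\alpha_j^+$ is a multiple of $C$, it is at least $C$. The weights $\lambda_j:=(\alpha_j^+-\alpha_j)/\sum_i\alpha_i^+$ therefore form a probability vector, and
\[
\alpha_j+s\lambda_j\in[\alpha_j^-,\alpha_j^+]\qquad\text{for all }0\le s\le C.
\]
Put $\bar x:=\sum_j\lambda_jx_j$. By admissibility, $\|x-\bar x\|\le1$.

Let $(w',b')$ be arbitrary, with decision function $f'$. Using $-(\alpha_j+s\lambda_j)$ as a subgradient of the $j$th loss term gives
\begin{equation}
L_S(w',b')\ge V(S)+\frac12\|w'-w\|^2-s\big(f'(\bar x)-f(\bar x)\big).
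\end{equation}
We also have $C\ell(-f'(x))\ge s(1+t)+s(f'(x)-f(x))$. When these inequalities are added, the intercepts cancel:
\begin{align}
L_{S_-}(w',b')&\ge V(S)+s(1+t)+\frac12\|w'-w\|^2+s\langle w'-w,x-\bar x\rangle\\
&\ge V(S)+s(1+t)-\frac{s^2}2.
\end{align}
Maximising over $s$ and using (\ref{hinge}) and (\ref{root}), we get $V(S_-)\ge V(S)+\psi(t)>V(S_+)$.

\emph{Lower bound.} We show that $t^*\ge t$ whenever there is a number $u$ with
\begin{equation}\label{simplex-condition}
\frac{3u}5<t<u\le1,\qquad(u+t)^2<2C(u-t).
\end{equation}
This suffices. If $C>16/5$, then $\tau(C)>3/5$, and (\ref{simplex-condition}) holds with $u=1$ for every $t\in(3/5,\tau(C))$. If $C\le16/5$, it holds for every $t\in(0,3C/16)$ with $u$ slightly below $5t/3$. At $C=16/5$ we have $3C/16=3/5=\tau(C)$.

Given (\ref{simplex-condition}), put $\beta:=(u+t)/4$, $p:=t-\beta$ and $q:=u-\beta$. Then $0<p<q$ and $s=p+q=2\beta$. Take $\kappa=2$, $\chi\equiv C$ and $\delta=4\beta^2$. We have
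\begin{equation}
\delta+\frac{\kappa s^2}2=\frac{(u+t)^2}2<C(u-t)=J<\frac{C(3t-u)}2=s\chi(q)-J,
\end{equation}
so Lemma~\ref{lem:shift} applies. Fix a large odd $m$.

Let $e_*,e_0,\dots,e_{m-1}$ be orthonormal and put $x_i:=(e_i+e_*)/\sqrt2$. Together with the origin, these points form a regular simplex with unit edges. Define $\tilde e_k$ and $T_k$ as in the previous proof, and set
\begin{equation}
w_k:=\sqrt2\sum_{j=0}^{m-1}p_j\tilde e_{k-j}+\sqrt2(-1)^k\beta e_*,\qquad g_k:=C\sum_{j=1}^{m-1}(-1)^{k-j}x_{k-j}-w_k.
\end{equation}
For $0\le j<m$ we have $(-1)^{k-j}\langle w_k,x_{k-j}\rangle=p_j+(-1)^j\beta$. This equals $t$ for $j=0$, and it never exceeds $u\le1$. Hence $-g_k$ is a subgradient of $L_{T_k}(\cdot,0)$ at $w_k$.

Since $m-1$ is even, the $e_*$ components cancel in the sum that defines $g_k$. Therefore
\[
g_k=\frac1{\sqrt2}\sum_{j=0}^{m-1}\gamma_j\tilde e_{k-j}-\sqrt2(-1)^k\beta e_*.
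\]
For $r$ not divisible by $2m$, Lemma~\ref{lem:shift} now gives
\begin{equation}
\langle g_k,w_{k+r}-w_k\rangle=\Gamma(r)-\Gamma(0)+2\beta^2(1-(-1)^r)<0.
\end{equation}
Apply Part 2 of Lemma~\ref{lem:background} with all $B_k=0$ and $v=\sqrt2e_*$. Trained on $S_0\cup T_k$, the machine predicts $(-1)^k$ at $x_k$ with confidence $t$. These predictions form the same cycle as before.

For $\eta\le1$, the inputs have diameter at most $1+\eta$. Choose $\eta$ so small that (\ref{simplex-condition}) holds with $C/(1+\eta)^2$ in place of $C$. Carry out the construction for that parameter and divide the inputs by $1+\eta$. This gives an admissible cycle of confidence $t$ for the parameter $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
The posterior density of $w$ is proportional to $e^{-\nu L(w)}$, where $L:=L_S(\cdot,0)$. Let $w_S$ minimise $L$, and let $\mathbb{E}$ denote posterior expectation. Since $L$ is locally Lipschitz and strongly convex, integration by parts gives
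\[
d=\nu\,\mathbb{E}\langle\nabla L(w),w-w_S\rangle\ge\nu\,\mathbb{E}\|w-w_S\|^2.
\]
Assume by symmetry that $f(x)\ge t$. With $Z:=\langle w,x\rangle$ and $\epsilon:=\sqrt{d/\nu}$, we have $\mathbb{E}|Z-f(x)|\le\epsilon$. Jensen's inequality gives
\begin{equation}\label{plus}
\mathbb{E}e^{-\nu C\ell(Z)}\ge e^{-\nu(C\ell(t)+C\epsilon)}.
\end{equation}

Pr\'ekopa's theorem states that marginals of log-concave functions are log-concave \cite{Prekopa}. The function $(w,v)\mapsto\langle v,w\rangle-\nu L(w)-\|v\|^2/(2\nu)$ is concave, and hence so is $v\mapsto\ln\mathbb{E}e^{\langle v,w\rangle}-\|v\|^2/(2\nu)$. The latter lies below its tangent at $v=0$. Taking $v=-\nu sx$, where $s$ attains the maximum in (\ref{hinge}), we get
\begin{equation}\label{minus}
\mathbb{E}e^{-\nu C\ell(-Z)}\le\mathbb{E}e^{-\nu s(1+Z)}\le e^{-\nu s(1+\mathbb{E}Z)+\nu s^2/2}\le e^{-\nu(\psi(t)-C\epsilon)}.
\end{equation}
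The predictive odds of the label $+1$ are the ratio of the left sides of (\ref{plus}) and (\ref{minus}). They exceed one, because $2C\epsilon<\psi(t)-C\ell(t)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:emulation}]
Identify the span of $x_1,\dots,x_m$ with $\mathbb{R}^m$. Put $\mu:=C\lambda(1-\theta)/2$ and define
\begin{equation}
T_a:=\{(x_i,a_i):a_i\ne0\},\quad w_a:=\lambda F(a),\quad g_a:=Ca-w_a,\quad B_a:=\mu\sum_i|a_i|-\frac12\|w_a\|^2.
\end{equation}
Every example of $T_a$ has margin $\lambda\le1$ at $w_a$, so $-g_a$ is a subgradient of $L_{T_a}(\cdot,0)$ there. For $a\ne a'$, the left side of (\ref{interpolation}) equals
\begin{equation}\label{emulation-gap}
\sum_{i=1}^m\Big(\mu(|a'_i|-|a_i|)+C\lambda a_i\big(F_i(a)-F_i(a')\big)\Big)-\frac12\|w_{a'}-w_a\|^2.
\end{equation}
There are four cases for the $i$th summand.
\begin{itemize}
\item If $a_i=a_i'$, it is zero.
\item If $a_i=0\ne a_i'$, it equals $\mu$.
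\item If $a_i\ne0=a_i'$, it is at least $-\mu+C\lambda(1-\theta)=\mu$.
\item If $a_i=-a_i'\ne0$, it equals $2C\lambda\ge\mu$.
\end{itemize}
Thus (\ref{emulation-gap}) is at least $\mu-2m\lambda^2$, which is positive by the choice of $\lambda$. Lemma~\ref{lem:background}, with $v=\sum_ix_i$, provides $S_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chance}]
The cube $\{-1,1\}^m$ has $m2^{m-1}$ edges. Suppose that two distinct orientations have the same out-degree at every vertex. The edges on which they differ then have equal in-degree and out-degree at every vertex, so they contain a directed cycle. An acyclic orientation is therefore determined by its out-degrees. These cannot all be zero, so there are fewer than $(m+1)^{2^m}$ acyclic orientations.

Orient the edges independently and uniformly, and put $\epsilon:=\sqrt{\ln(m+1)/m}$. By Hoeffding's inequality, the probability of agreeing with a given orientation on a fraction at least $\frac12+\epsilon$ of the edges is at most
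\[
\exp(-\epsilon^2m2^m)=(m+1)^{-2^m}.
\]
By the union bound, some orientation $O$ agrees with every acyclic orientation on a smaller fraction.

An edge is a partial labelling $a$ with a single zero, say $a_i=0$. Let $F_i(a)=\pm\theta$ according to the direction of that edge in $O$, where $\theta\in(0,1)$, and complete $F$ to a learning rule of amplitude $\theta$. Theorem~\ref{thm:emulation} turns the edges into queries whose predictions follow $O$ with confidence $\lambda\theta$. We may take $\lambda=1$ if $C>4m/(1-\theta)$.

Given a label model, fix the labels of $S_0$ and order the $2^m$ remaining labellings by probability, breaking ties arbitrarily. This order defines an acyclic orientation, which agrees with $O$ on every prediction that the model reproduces. The claim follows.
\end{proof}

\end{document}
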